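\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=red,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\SNR}{\mathsf{SNR}}
\newcommand{\sort}{\mathsf{sort}}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\Pperp}{\mathcal{P}_{X^\perp}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\begin{document}

\title{Sharp Thresholds for Shuffled Linear Regression:\\ General Designs and a Fixed-Parameter Algorithm}
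\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of the permutation $\Pi_*$ in the shuffled regression model $y=\Pi_*X\beta_*+w$, where $X$ is $n\times d$ with $d=o(n)$ and $\beta_*$ is unknown. For Gaussian design and noise, Lufkin, Wu and Xu proved that least squares achieves exact recovery at signal-to-noise ratio $\SNR\ge n^{4+\epsilon}$ and almost exact recovery at $\SNR\ge n^{2+\epsilon}$. They left open whether a polynomial-time algorithm exists when $d\to\infty$. We give an algorithm that attains both thresholds in $n(d\log n)^{O(d)}$ arithmetic operations. This is polynomial for $d=O(\log n/\log\log n)$ and almost linear for $d=o(\log n/\log\log n)$. It works for a class of designs that includes all centered log-concave laws, mismatches an optimal number $O(n^2/\sqrt{\SNR})$ of rows, and is exact as soon as $\SNR/n^4\to\infty$. We also show that the thresholds hold far more generally. Almost exact recovery by least squares needs only anti-concentration of the single projection $\ip{x}{\beta_*}$ of a row $x$, and exact recovery needs only a small-ball condition in addition. Neither result uses moments beyond the second.
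\end{abstract}

\section{Introduction}

In shuffled linear regression, one is given a design matrix $X\in\R^{n\times d}$ and responses
\begin{equation}\label{eq:model}
y=\Pi_*X\beta_*+w,
\end{equation}
where $w$ is noise, and neither the coefficient vector $\beta_*\neq0$ nor the permutation matrix $\Pi_*$ is known. Our aim is to estimate $\Pi_*$. The model also goes by the name of unlabeled sensing; see \cite{UHV18,PWC18} for its applications.

We take the rows $x_1,\dots,x_n$ of $X$ to be iid copies of a vector $x$ whose second moment matrix $\Sigma\triangleq\E[xx^\top]$ is finite and nonsingular. The entries of $w$ are iid with mean zero and variance $\sigma^2$, and are independent of $X$. Both laws may change with $n$. Write $\norm{u}_\Sigma^2\triangleq u^\top\Sigma u$ and
\[
\SNR\triangleq\frac{\norm{\beta_*}_\Sigma^2}{\sigma^2}.
\]
Let $\dH(\Pi,\Pi_*)\triangleq n-\operatorname{Tr}(\Pi^\top\Pi_*)$ count the mismatched rows. An estimator achieves \emph{exact recovery} if $\dH=0$ with probability $1-o(1)$, and \emph{almost exact recovery} if $\dH/n\to0$ in probability.

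For standard Gaussian design and Gaussian noise, Pananjady, Wainwright and Courtade \cite{PWC18} showed that the $\SNR$ needed for exact recovery is polynomial in $n$. Lufkin, Wu and Xu \cite[Theorem 1]{LWX24} found the exponents. When $d=o(n)$, least squares achieves exact recovery if $\SNR\ge n^{4+\epsilon}$ and almost exact recovery if $\SNR\ge n^{2+\epsilon}$, and neither exponent can be lowered. Their proof is tied to the Gaussian law through rotation invariance and an exact formula for a moment generating function. Their estimator takes time $n^{O(d)}$ to approximate, and they list the lack of a polynomial-time algorithm for $d\to\infty$ and $\sigma>0$ as an open problem \cite[Sec.~6]{LWX24}.

This paper strengthens their theorem in two directions. First, we attain both thresholds in time $n(d\log n)^{O(d)}$, which answers the open problem for all $d=O(\log n/\log\log n)$. The algorithm makes the optimal number of errors up to a constant factor, so no factor $n^\epsilon$ is needed for exact recovery. Second, we remove the Gaussian assumptions throughout the regime $d=o(n)$. The theorem of \cite{LWX24} remains true for heavy-tailed designs with dependent coordinates and for any noise of finite variance.

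\section{Least squares and moment matching}\label{sec:alg}

We identify a permutation matrix $\Pi$ with the permutation $\pi$ for which $\Pi^\top v=v_\pi\triangleq(v_{\pi(i)})_{i\le n}$. Let $\Pperp$ be the projection onto the orthogonal complement of the column space of $X$. The least squares estimator $\hat\Pi$, which is the estimator of \cite{PWC18,LWX24}, is any minimizer of
\begin{equation}\label{eq:loss}
L(\pi)\triangleq\min_{\beta\in\R^d}\norm{y-\Pi X\beta}^2=\norm{\Pperp y_\pi}^2 .
\end{equation}
For $v\in\R^n$, let $\sort(v)$ be a permutation $\pi$ such that $y_\pi$ is ordered in the same way as $v$, with ties broken arbitrarily. It minimizes both $\norm{y_\pi-v}$ and $\norm{y_\pi-v}_\infty$.

One can approximately minimize \eqref{eq:loss} by trying $\sort(X\beta)$ for each $\beta$ in a net. The net must have polynomially small mesh, which is the source of the cost $n^{O(d)}$. We instead locate $\beta_*$ by matching the empirical moments of $X\beta$ and $y$, as proposed in \cite{APZ17,TPC20}. These moments do not involve $\Pi_*$ and are polynomials in $\beta$. They can therefore be matched at a cost that is only logarithmic in the accuracy.

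Let $T_k$ be the Chebyshev polynomial of degree $k$. For $R>0$, $t\in\R$ and $v\in\R^n$, set
\[
\Lambda\triangleq d\lceil\log n\rceil,\qquad D\triangleq\Lambda^{10},\qquad
\phi_R(t)\triangleq\big(T_k(t/R)\big)_{k=1}^D,\qquad \Phi_R(v)\triangleq\sum_{i=1}^n\phi_R(v_i).
\]
After dropping redundant columns we may assume that $X$ has rank $d$. Let the columns of $U\in\R^{n\times d}$ be an orthonormal basis of its column space. Put $\hat R\triangleq\Lambda^2\norm{y}/\sqrt n$ and $J\triangleq\lceil6\log_2n\rceil$. The estimator $\tilde\Pi$ is computed from $(X,y)$ alone, in three steps.

\begin{enumerate}
\item \emph{Match moments.} Find the least $j\in\{0,\dots,J\}$ for which
\[
\Gamma_j\triangleq\Big\{\gamma\in\R^d:\ \norm{\gamma}^2\le4\norm{y}^2,\ \ \norm{\Phi_{\hat R}(U\gamma)-\Phi_{\hat R}(y)}^2\le2^jn^{-6}\Big\}
\]
is nonempty, and a point $\gamma_1$ within distance $n^{-4}\norm{y}$ of $\Gamma_j$. If there is no such $j$, set $\gamma_1=0$.
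\item \emph{Sort and refit.} Set $\pi_1=\sort(U\gamma_1)$ and $\gamma_2=U^\top y_{\pi_1}$.
\item \emph{Search locally.} Among the permutations $\sort(U\gamma)$ with
\[
\gamma=\gamma_2+2^{-j}\norm{y}\,k,\qquad 0\le j\le J,\quad k\in\mathbb Z^d,\quad\norm{k}_\infty\le D^{49},
\]
output one with the smallest loss $L$.
\end{enumerate}

We count arithmetic operations, square roots and comparisons of real numbers. Step 1 uses a theorem of Renegar \cite[Theorem 1.1]{Ren92}: whether $s$ real polynomial inequalities of degree at most $m$ in $d$ variables have a common solution can be decided in $(sm)^{O(d)}$ operations. Expanding the polynomial that defines $\Gamma_j$ into monomials takes $nD^{O(d)}$ operations. To find $\gamma_1$, start from the cube $[-2\norm y,2\norm y]^d$ and repeatedly halve a longest side, keeping a half that meets $\Gamma_j$. In all, Step 1 makes $O(d\log n)$ calls to Renegar's algorithm, with $s\le2d+2$ and $m=2D$. Step 3 examines $D^{O(d)}$ points at cost $O(n\Lambda)$ each. Computing $U$ and running Step 2 cost $O(n\Lambda^2)$. The total is therefore
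\begin{equation}\label{eq:time}
n\,(d\log n)^{O(d)},
\end{equation}
with an absolute constant in the exponent.

\section{Main results}\label{sec:results}

Fix a constant $K\ge1$. We use the following conditions.
\begin{itemize}
\item[(A1)] \emph{Anti-concentrated signal.} $\Prob\big[|\ip{x}{\beta_*}-t|\le\delta\norm{\beta_*}_\Sigma\big]\le K\delta$ for all $t\in\R$ and $\delta\ge n^{-3}$.
\item[(A2)] \emph{Small ball.} $\Prob\big[|\ip{x}{u}|\ge1/K\big]\ge1/K$ whenever $\norm u_\Sigma=1$.
\item[(A3)] \emph{Light tails.} $\E\,e^{|\ip xu|/K}\le2$ whenever $\norm u_\Sigma=1$. Moreover, $\E\,e^{|w_1|/(K\sigma)}\le2$ and $\Prob\big[\norm{X\Sigma^{-1/2}}_{\rm op}>K\sqrt n\big]\le K/n$.
\end{itemize}
Our condition for almost exact recovery is
\begin{equation}\label{eq:cond}
\frac{\log(\SNR/n^2)}{1+(d/n)\log n}\to\infty .
\end{equation}
It holds if $d=o(n)$ and $\SNR\ge n^{2+\epsilon}$ for a fixed $\epsilon>0$. For $d=O(n/\log n)$ it is equivalent to $\SNR/n^2\to\infty$. In the next two theorems, the $o(1)$ terms are uniform over all $\Pi_*$, $\beta_*$ and laws that satisfy the stated conditions.

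\begin{theorem}\label{thm:ls}
Let $d=o(n)$ and assume {\rm(A1)}.
\begin{enumerate}
\item[(a)] Exact recovery: If {\rm(A2)} holds and $\SNR/(n^4\log^2n)\to\infty$, then $\Prob[\hat\Pi=\Pi_*]=1-o(1)$.
\item[(b)] Almost exact recovery: If \eqref{eq:cond} holds, then $\Prob[\dH(\hat\Pi,\Pi_*)\ge\eta n]=o(1)$ for every fixed $\eta>0$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:alg}
Let $d=o(n)$ and assume {\rm(A1)--(A3)}. The estimator $\tilde\Pi$ is computed in $n(d\log n)^{O(d)}$ operations and has the following guarantees.
\begin{enumerate}
\item[(a)] Exact recovery: If $\SNR/n^4\to\infty$, then $\Prob[\tilde\Pi=\Pi_*]=1-o(1)$.
\item[(b)] Almost exact recovery: If \eqref{eq:cond} holds, then uniformly in $t>0$,
\begin{equation}\label{eq:rate}
\Prob\Big[\dH(\tilde\Pi,\Pi_*)>\frac{t\,n^2}{\sqrt{\SNR}}\Big]\le\frac Ct+o(1),
\end{equation}
where $C$ depends only on $K$.
\end{enumerate}
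Both guarantees also hold for $\hat\Pi$.
\end{theorem}

The matching lower bound holds for each individual design. For Gaussian data, the thresholds it implies are known from \cite{KNW22,WWXY22}. We prove the general case in Appendix~\ref{app:lower} by the same idea of counting disjoint confusable pairs.

\begin{theorem}\label{thm:lower}
Assume {\rm(A1)}, let $\Pi_*$ be uniform and independent of $(X,w)$, and let $w_1/\sigma$ have a fixed law with a density. Put $\lambda=\min\{n,n^2/\sqrt{\SNR}\}$. There is $c>0$, depending only on $K$ and that law, such that for large $n$ every estimator $\check\Pi$, even one that knows $\beta_*$, satisfies
\[
\Prob[\dH(\check\Pi,\Pi_*)\le c\lambda]\le e^{-c\lambda}.
\]
\end{theorem}

For such noise, the rate in \eqref{eq:rate} is thus optimal. Under (A1)--(A3), exact recovery is possible if and only if $\SNR/n^4\to\infty$. If also $d=O(n/\log n)$, almost exact recovery is possible if and only if $\SNR/n^2\to\infty$. In particular, neither task has a gap between statistical and polynomial-time thresholds when $d=O(\log n/\log\log n)$.

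We now discuss the assumptions. The design conditions in (A1)--(A3) hold with an absolute $K$ for every centered log-concave $x$ and every $\beta_*$. Indeed, a standardized log-concave variable has bounded density and exponential tails, and the norm bound follows from \cite{ALPT10} after padding $X\Sigma^{-1/2}$ to a square matrix with Gaussian columns. They also hold for independent, standardized, sub-Gaussian coordinates with bounded densities \cite{RV15,Ver18}. Hence each of Theorems~\ref{thm:ls} and~\ref{thm:alg} contains \cite[Theorem 1]{LWX24}.

Theorem~\ref{thm:ls}(b) constrains only one projection of $x$. The other coordinates may be discrete, heavy-tailed, or deterministic functions of $\ip x{\beta_*}$. Its proof uses the noise only through $\E\norm w^2\le n\sigma^2$, so $w$ may even be chosen by an adversary who sees $X$. In contrast, (A1) alone is not enough for part (a). Let $x$ have three independent coordinates, one standard normal and two Bernoulli$(1/n)$, and let $\beta_*=(1,0,0)$. With probability tending to $e^{-2}$, the last two columns of $X$ are distinct standard basis vectors. Exchanging the responses assigned to those two rows then leaves $L$ unchanged, however small $\sigma$ is.

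\section{Further related work}

Hsu, Shi and Sun \cite{HSS17} approximate the minimum of \eqref{eq:loss} within a factor $1+\epsilon$ in time $(n/\epsilon)^{O(d)}$. The lattice algorithms of \cite{HSS17,AHSS17} run in polynomial time in every dimension, but are designed for noiseless data.

Moment matching for \eqref{eq:model} is due to Abid, Poon and Zou \cite{APZ17}. Tsakiris et al.\ \cite{TPC20} solve the first $d$ power-sum equations, in time linear in $n$, and refine a root by alternating minimization. Our first two steps follow that outline. They leave the $\SNR$ analysis of their method open. We use polynomially many moments in $d\log n$, which lets us prove a quantitative stability bound (Lemma~\ref{lem:stable}).

The closest recent work is by Gong, Wu and Xu \cite{GWX26}. For Gaussian design and $d=o(\log n/\log\log n)$, they compare Hermite moments over a net and estimate a unit vector $\beta_*$ with error $o(1)$ in time $n^{1+o(1)}$. They tolerate far more noise than permutation recovery allows. Sorting at the two thresholds calls for errors of order $n^{-1}$ and $n^{-2}$, and a net that fine has $n^{\Omega(d)}$ points. On the negative side, Li \cite{Li25} gives low-degree evidence that even detection is computationally hard once $d$ exceeds a power of $\log n$.

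Non-Gaussian designs have been treated in other settings. Zhang and Li \cite{ZL23} analyze a one-step estimator for multiple responses under designs with independent sub-Gaussian entries. Bhattacharjee, Campbell and Shome \cite[Theorem A4]{BCS26} give an exact matching threshold for two responses, with the dimension and the law of the design held fixed.

\section{Proofs of Theorems \ref{thm:ls} and \ref{thm:alg}}\label{sec:proofs}

Both estimators depend on $X$ only through its column space and a basis of it, and are unaffected by rescaling $y$. Our arguments allow any basis and any rule for breaking ties. So we may assume $\Sigma=I_d$, $\norm{\beta_*}=1$ and $\Pi_*=I_n$. Then $\SNR=\sigma^{-2}$ and
\[
y=z+w,\qquad z\triangleq X\beta_* .
\]
Below, $\sigma$ is used only as an upper bound on the size of the noise. We may therefore replace it by $\max\{\sigma,n^{-3}\}$, which preserves all hypotheses. Nothing is lost in \eqref{eq:rate}: for $\sigma=n^{-3}$, the choice $t=n/2$ gives exact recovery, and this implies \eqref{eq:rate} for smaller $\sigma$. Each hypothesis on $\SNR$ implies \eqref{eq:cond}. From now on we assume \eqref{eq:cond} and
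\[
n^{-3}\le\sigma\le n^{-1}.
\]
The letter $C$ denotes constants depending only on $K$. We take $n$ large, so that $\Lambda\ge\log n$ exceeds any such constant.

To treat both estimators together, we study all permutations in
\[
\calG\triangleq\{\pi:L(\pi)\le L(\id)+n^2\sigma^3\}.
\]
As in \cite{LWX24}, we handle those with many errors (Section~\ref{sec:far}) separately from those with few (Section~\ref{sec:near}). Section~\ref{sec:algproof} shows that $\tilde\Pi\in\calG$.

Within the two cases, the argument differs from that of \cite{LWX24}. For many errors, we use neither the cycle type of $\pi$ nor a net for $\beta$. We keep only a set of disjoint mismatched pairs and condition on one row from each pair. The remaining randomness then lies in independent coordinates of $z$, which is why (A1) suffices. For few errors, we take no union bound over permutations. We show that errors are confined to points of $z$ with an unusually close neighbor. Such spacings also govern the analysis of sorting in \cite{SBD19}.

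\subsection{Proof for permutations with many errors}\label{sec:far}

Assuming only (A1), we show that for every fixed $\eta\in(0,1)$,
\begin{equation}\label{eq:far}
\Prob[\text{some }\pi\in\calG\text{ has at least }\eta n\text{ non-fixed points}]=o(1).
\end{equation}
Since $\hat\Pi\in\calG$, this proves Theorem~\ref{thm:ls}(b). We need one lemma. Like the later lemmas, it is proved in Appendix~\ref{app}.

\begin{lemma}\label{lem:subspace}
Let $Z\in\R^m$ have independent coordinates with $\sup_t\Prob[|Z_l-t|\le\delta]\le q\le1$ for all $l$. For every subspace $V\subset\R^m$ of dimension at most $d$,
\[
\Prob\big[\exists v\in V:\norm{Z-v}_\infty\le\delta\big]\le3^mq^{m-d}.
\]
\end{lemma}

Fix $A\ge1$ and set $\delta=3\sigma\sqrt{2A/\eta}$ and $m=\lceil\eta n/6\rceil$. With probability at least $1-1/A$ we have $\norm w^2\le An\sigma^2$. Suppose this holds and that $\pi\in\calG$ has at least $\eta n$ non-fixed points. Then $L(\pi)\le\norm w^2+n^2\sigma^3\le2An\sigma^2$, so some $\beta$ satisfies
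\[
\norm{z_\pi-X\beta}\le\sqrt{L(\pi)}+\norm w\le3\sigma\sqrt{An}.
\]
At most $\eta n/2$ coordinates of $z_\pi-X\beta$ exceed $\delta$ in absolute value. Thus at least $\eta n/2$ pairs $(i,\pi(i))$ have $\pi(i)\ne i$ and $|z_{\pi(i)}-\ip{x_i}\beta|\le\delta$. Each pair shares an index with at most two others. A greedy choice gives pairs $(i_1,j_1),\dots,(i_m,j_m)$, with all $2m$ indices distinct, such that
\begin{equation}\label{eq:pairs}
\exists\beta\in\R^d:\quad|z_{j_l}-\ip{x_{i_l}}\beta|\le\delta\quad\text{for all }l\le m.
\end{equation}

Now fix any $m$ disjoint ordered pairs and condition on $x_{i_1},\dots,x_{i_m}$. The vectors $(\ip{x_{i_l}}\beta)_{l\le m}$ form a fixed subspace of dimension at most $d$, and the $z_{j_l}$ remain iid with their original law. By (A1) and Lemma~\ref{lem:subspace}, the event \eqref{eq:pairs} has probability at most $3^m(K\delta)^{m-d}$. There are at most $n^{2m}/m!\le(6en/\eta)^m$ sets of pairs. Since $K\delta\ge\sigma$, the probability in \eqref{eq:far} is at most
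\[
\frac1A+(C'n\sigma)^m\sigma^{-d}=\frac1A+\exp\big(-m(\ell-\log C')+d(\ell+\log n)\big),\qquad\ell\triangleq\log\frac1{n\sigma},
\]
where $C'$ depends only on $K,A,\eta$. By \eqref{eq:cond}, $\ell\to\infty$ and $d\log n=o(n\ell)$. As $d=o(n)$, the exponential tends to zero. Since $A$ is arbitrary, \eqref{eq:far} follows.

\subsection{Proof for permutations with few errors}\label{sec:near}

Assume (A1) and (A2). The next lemma is an instance of the small-ball method of Koltchinskii and Mendelson \cite{KM15}.

\begin{lemma}\label{lem:smallball}
Let $\eta_0=1/(4K)$ and $c_0=(4K^3)^{-1/2}$. With probability $1-o(1)$, the following event $\calE_1$ holds:
\[
\sum_{i\notin S}\ip{x_i}b^2\ge c_0^2\,n\norm b^2\qquad\text{for all }b\in\R^d\text{ and all }S\subset[n]\text{ with }|S|\le\eta_0n .
\]
\end{lemma}

By \eqref{eq:far}, it remains to consider $\pi\in\calG$ whose set $S$ of non-fixed points has $0<|S|\le\eta_0n$. Define the residuals and the gaps
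\[
\hat w\triangleq\Pperp w,\qquad g_i\triangleq\min_{j\ne i}|z_i-z_j| .
\]
Given $X$, each $\hat w_i$ is a linear combination of the $w_j$ whose coefficient vector has norm at most one. In particular, $\E[\hat w_i^2\mid X]\le\sigma^2$. By (A1),
\begin{equation}\label{eq:gap}
\Prob[g_i\le t\mid x_i]\le Knt\qquad\text{for all }t\ge\sigma .
\end{equation}

Let $u=y_\pi-y$, which is supported on $S$. Write $u=\Pperp u+Xb$ and $\nu=\norm{\Pperp u}$. Outside $S$, the vectors $\Pperp u$ and $-Xb$ agree. Hence on $\calE_1$,
\begin{equation}\label{eq:b}
\norm b\le\frac{\nu}{c_0\sqrt n}.
\end{equation}
Expanding $L(\pi)=\norm{\hat w+\Pperp u}^2$ gives
\begin{equation}\label{eq:basic}
\nu^2\le2\sum_{i\in S}|\hat w_i||u_i|+L(\pi)-L(\id).
\end{equation}

\paragraph{Proof of Theorem~\ref{thm:ls}(a).}
Here $n^2\sigma\log n\to0$. Suppose that $\calE_1$ holds and that $L(\pi)\le L(\id)$. Let $a_i=1+\norm{x_i}/(c_0\sqrt n)$. Since $\E\norm{x_i}^2=d\le n$, we have $\E a_i^2\le C$. By \eqref{eq:b}, $|u_i|\le a_i\nu$, and then \eqref{eq:basic} gives $\nu\le2\sum_{i\in S}a_i|\hat w_i|$. For each $i\in S$, the index $\pi(i)$ is another element of $S$, so
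\begin{equation}\label{eq:tau}
g_i\le|u_i|+|w_i|+|w_{\pi(i)}|\le a_i\tau,\qquad\tau\triangleq\sum_{j\in S}a_j(2|\hat w_j|+|w_j|).
\end{equation}
Consequently $\tau\le G(\tau)$, where
\[
G(t)\triangleq\sum_{j=1}^na_j(2|\hat w_j|+|w_j|)\ind{g_j\le a_jt}.
\]
The function $G$ is nondecreasing and does not depend on $\pi$. Conditioning on $X$ and then applying \eqref{eq:gap}, we get $\E G(t)\le Cn^2\sigma t$ for $t\ge\sigma$. Also $\E G(\infty)\le Cn\sigma$. By \eqref{eq:gap} and Markov's inequality, the following statements hold together with probability at least $1-Cn^2\sigma\log n$:
\begin{itemize}
\item $g_i>a_i\sigma$ for all $i$;
\item $G(\infty)\le1$;
\item $G(2^{k+1}\sigma)\le2^k\sigma$ for all integers $k\ge0$ with $2^k\sigma\le1$.
\end{itemize}
Since $S$ is nonempty, the first two statements and \eqref{eq:tau} force $\sigma<\tau\le1$. Choose $k$ with $2^k\sigma<\tau\le2^{k+1}\sigma$. The third statement gives $G(\tau)\le2^k\sigma<\tau$, a contradiction. Together with \eqref{eq:far}, this shows that the identity is the unique minimizer of $L$ with probability $1-o(1)$.

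\paragraph{The number of errors under (A3).}
We claim that under (A1)--(A3), uniformly in $t>0$,
\begin{equation}\label{eq:near}
\Prob[\text{some }\pi\in\calG\text{ has more than }tn^2\sigma\text{ non-fixed points}]\le C/t+o(1).
\end{equation}
Suppose that $\calE_1$ holds and $\norm X_{\rm op}\le K\sqrt n$. By \eqref{eq:b}, $\norm u\le\nu+\norm{Xb}\le C\nu$. For $\pi\in\calG$, \eqref{eq:basic} and Cauchy--Schwarz then give $\norm u^2\le C(\sum_{i\in S}\hat w_i^2+n^2\sigma^3)$. Therefore, for some $C_1=C_1(K)$,
\[
\sum_{i\in S}g_i^2\le\norm{z_\pi-z}^2\le2\norm u^2+8\sum_{i\in S}w_i^2\le C_1\sum_{i\in S}(\hat w_i^2+w_i^2)+C_1n^2\sigma^3 .
\]
With $\rho_i\triangleq\sigma^2+C_1(\hat w_i^2+w_i^2)$, this implies
\begin{equation}\label{eq:count}
|S|\sigma^2\le\sum_{i=1}^n(\rho_i-g_i^2)_++C_1n^2\sigma^3 .
\end{equation}
The right side does not depend on $\pi$. The $w_j$ are independent and centered with $\E w_j^4\le C\sigma^4$, so $\E[\rho_i^2\mid X]\le C\sigma^4$. Using $(\rho-g^2)_+\le\min\{\rho,\rho^2/g^2\}$ and then \eqref{eq:gap},
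\[
\E(\rho_i-g_i^2)_+\le C\sigma^2\,\E\min\{1,\sigma^2/g_i^2\}\le C\sigma^2\int_0^1\Prob[g_i\le\sigma/\sqrt s]\,ds\le Cn\sigma^3 .
\]
So the right side of \eqref{eq:count} has mean at most $Cn^2\sigma^3$. Markov's inequality and \eqref{eq:far} prove \eqref{eq:near}.

\subsection{Proof for the algorithm}\label{sec:algproof}

In this part we assume (A1)--(A3) and prove that
\begin{equation}\label{eq:inG}
\Prob[\tilde\Pi\in\calG]=1-o(1).
\end{equation}
This completes the proof of Theorem~\ref{thm:alg}. Indeed, \eqref{eq:near} then gives part (b) for both estimators, the choice $t=1/(2n^2\sigma)$ gives part (a), and the running time is \eqref{eq:time}.

We begin with three auxiliary lemmas. The first lets us replace the random scale $\hat R$ by a deterministic one.

\begin{lemma}\label{lem:cheb}
Every polynomial $f$ of degree at most $D$ can be written as $f=\alpha_0+\ip{\alpha}{\phi_R}$ with $\norm\alpha\le\sqrt2\max_{|t|\le R}|f(t)|$. Moreover, for $R\le R'$ and $v,v'\in\R^n$,
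\[
\norm{\Phi_{R'}(v)-\Phi_{R'}(v')}\le\sqrt{2D}\,\norm{\Phi_R(v)-\Phi_R(v')}.
\]
\end{lemma}

\begin{lemma}\label{lem:events}
With probability $1-o(1)$, the following event $\calE_2$ holds:
\[
\max_i\norm{x_i}\le3K\Lambda,\qquad\norm w_\infty\le3K\sigma\log n,\qquad\tfrac12\sqrt n\le\norm y\le2\sqrt n,\qquad\norm z\le2\norm y .
\]
\end{lemma}

\begin{lemma}\label{lem:noise}
If $n\ge D^{12}$, then $\norm{\Phi_{\Lambda^2/2}(y)-\Phi_{\Lambda^2/2}(z)}\le D^3\sqrt n\,\sigma$ with probability $1-o(1)$.
\end{lemma}

The main ingredient is that the empirical moments determine $\beta_*$ stably. This cannot come from the population moments, which for Gaussian design depend only on $\norm\beta$. It comes from their fluctuations of order $\sqrt n$; see Appendix~\ref{app:stable}.

\begin{lemma}\label{lem:stable}
Let $B=4/c_0$. If $n\ge D^{12}$, then with probability $1-o(1)$, for all $\beta$ with $\norm\beta\le B$,
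\[
\norm{\Phi_{2\Lambda^2}(X\beta)-\Phi_{2\Lambda^2}(z)}\ge\frac{\sqrt n}{D^2}\norm{\beta-\beta_*}-n^{-4}.
\]
\end{lemma}

To prove \eqref{eq:inG}, we work on $\calE_1\cap\calE_2$, where $\Lambda^2/2\le\hat R\le2\Lambda^2$. Let $\gamma_0=U^\top y$ be the least squares fit for the true permutation, and let $\varepsilon=n\sigma^{3/2}\in[n^{-7/2},n^{-1/2}]$. We first show that with probability $1-o(1)$,
\begin{equation}\label{eq:close}
\norm{\gamma_2-\gamma_0}\le4D^{48}\varepsilon .
\end{equation}
If $n<D^{12}$, this is immediate from $\norm{\gamma_2-\gamma_0}\le2\norm y\le4\sqrt n\le4n^4\varepsilon$. So let $n\ge D^{12}$, and assume the conclusions of Lemmas~\ref{lem:noise} and~\ref{lem:stable}.

\paragraph{Step 1.}
By Lemmas~\ref{lem:cheb} and~\ref{lem:noise},
\[
\norm{\Phi_{\hat R}(z)-\Phi_{\hat R}(y)}^2\le D^8n\sigma^2,\qquad\text{where }n^{-6}\le D^8n\sigma^2\le1 .
\]
The point $U^\top z$ has norm at most $2\norm y$, so it lies in $\Gamma_j$ whenever $2^jn^{-6}\ge D^8n\sigma^2$. Hence Step 1 finds an index $j$ with $2^jn^{-6}\le2D^8n\sigma^2$.

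Take $\gamma\in\Gamma_j$ within distance $n^{-4}\norm y$ of $\gamma_1$, and write $U\gamma=X\beta$. By $\calE_1$, $\norm\beta\le2\norm y/(c_0\sqrt n)\le B$. By the triangle inequality, $\norm{\Phi_{\hat R}(X\beta)-\Phi_{\hat R}(z)}\le3D^4\sqrt n\,\sigma$. Lemmas~\ref{lem:cheb} and~\ref{lem:stable} now give $\norm{\beta-\beta_*}\le5D^{13/2}\sigma$. Since $\sqrt D=\Lambda^5$,
\begin{equation}\label{eq:step1}
\norm{U\gamma_1-y}_\infty\le n^{-4}\norm y+3K\Lambda\norm{\beta-\beta_*}+\norm w_\infty\le D^7\sigma .
\end{equation}

\paragraph{Step 2.}
Sorting minimizes the $\ell_\infty$ distance, so \eqref{eq:step1} gives $\norm{y_{\pi_1}-y}_\infty\le2D^7\sigma$. Every non-fixed point $i$ of $\pi_1$ thus has $g_i\le2D^7\sigma+2\norm w_\infty\le3D^7\sigma$. By \eqref{eq:gap} and Markov's inequality, with probability at least $1-12K/D$ at most $D^8n^2\sigma/4$ indices have $g_i\le3D^7\sigma$. In that case
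\[
\norm{\gamma_2-\gamma_0}^2\le\norm{y_{\pi_1}-y}^2\le D^{22}n^2\sigma^3=D^{22}\varepsilon^2,
\]
which proves \eqref{eq:close}.

\paragraph{Step 3.}
This step applies in both cases, $n<D^{12}$ and $n\ge D^{12}$. Since $2^{-J}\norm y\le\varepsilon/d<\norm y$, one of the mesh sizes $2^{-j}\norm y$ lies in $(\varepsilon/(2d),\varepsilon/d]$. The corresponding grid spans a cube about $\gamma_2$ of half-width at least $D^{49}\varepsilon/(2d)\ge4D^{48}\varepsilon$. By \eqref{eq:close}, it contains a point $\gamma$ with $\norm{\gamma-\gamma_0}\le\varepsilon$. For $\pi=\sort(U\gamma)$,
\[
L(\pi)\le\norm{y_\pi-U\gamma}^2\le\norm{y-U\gamma}^2=L(\id)+\norm{\gamma-\gamma_0}^2\le L(\id)+n^2\sigma^3 .
\]
The output has loss at most $L(\pi)$, and \eqref{eq:inG} follows.

\section{Conclusions and open problems}

The thresholds $n^4$ and $n^2$ of \cite{LWX24} hold under weak assumptions on the design and the noise. For light-tailed data they are attained, with the optimal number of errors, in time $n(d\log n)^{O(d)}$. Two questions remain.

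First, this bound is polynomial only for $d=O(\log n/\log\log n)$, and we do not know whether time $2^{O(d)}\mathrm{poly}(n)$ is possible. The exponents in our algorithm are large and have not been optimized, so it is not practical as stated.

Second, for heavy-tailed data, Theorem~\ref{thm:ls}(a) exceeds the lower bound by a factor $\log^2n$, and our analysis of the algorithm does not apply. It would be interesting to prove Theorem~\ref{thm:alg} under (A1) and (A2) alone.

\appendix
\section{Additional proofs}\label{app}

\subsection{Stability of moments and proof of Lemma~\ref{lem:stable}}\label{app:stable}

Let $n\ge D^{12}$, $R=2\Lambda^2$ and $M=8\Lambda$. If $\norm x\le3K\Lambda$ and $\norm\beta,\norm{\beta'}\le B$, then $\ip x\beta$ and $\ip x{\beta'}$ lie in $[-R,R]$. Since $|T_k'|\le k^2$ on $[-1,1]$, it follows that
\begin{equation}\label{eq:lip}
\norm{\phi_R(\ip x\beta)-\phi_R(\ip x{\beta'})}\le D^3\norm{\beta-\beta'}.
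\end{equation}
Fix $\beta\neq\beta_*$ with $\norm\beta\le B$. Put $r=\norm{\beta-\beta_*}$ and
\[
\xi(x)\triangleq\frac{\phi_R(\ip x{\beta_*})-\phi_R(\ip x\beta)}r\,\ind{\norm x\le3K\Lambda}\in\R^D .
\]
By \eqref{eq:lip}, $\norm{\xi(x)}\le D^3$. We first show that $\xi(x)$ fluctuates in many directions.

\begin{lemma}\label{lem:eig}
The covariance matrix of $\xi(x)$ has at least $M$ eigenvalues that are at least $D^{-2}$.
\end{lemma}

\begin{proof}
Suppose not. Let $W$ be spanned by $\E\xi(x)$ and the top $M-1$ eigenvectors. Then $\dim W\le M$ and $\E\dist(\xi(x),W)^2\le1/D$. Consider the set
\[
\mathcal A\triangleq\Big\{x:\ \norm x\le3K\Lambda,\ \ |\ip x{\beta-\beta_*}|\ge r/K,\ \ \dist(\xi(x),W)\le2\sqrt{K/D}\Big\}.
\]
The second condition has probability at least $1/K$ by (A2). The first and third each fail with probability at most $1/(4K)$, by Lemma~\ref{lem:events} and Markov's inequality. So $\Prob[x\in\mathcal A]\ge1/(2K)$. We will find $M+1$ points of $\mathcal A$ whose images under $\xi$ cannot all be this close to $W$.

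\emph{Choice of points.} Let $h=\Lambda^{-2}\ge n^{-3}$. By (A1), the probability that $\ip x{\beta_*}$ is within $2h$ of one of $3(M+1)$ given numbers is at most $6K(M+1)h<1/(2K)$. Hence we can pick, one at a time, $3(M+1)$ points $x^{(j)}\in\mathcal A$ such that the numbers $p_j=\ip{x^{(j)}}{\beta_*}$ are more than $2h$ apart. Let $q_j=\ip{x^{(j)}}\beta$.

Join $j\ne l$ by an edge if $|p_j-q_l|\le h$ or $|p_l-q_j|\le h$. Each $q_l$ is within $h$ of at most one $p_j$. So every subgraph has no more edges than vertices, and thus has a vertex of degree at most two. The graph is therefore $3$-colorable, and it has an independent set $I$ of size $M+1$. For distinct $j,l\in I$, both $p_l$ and $q_l$ are at distance more than $h$ from $p_j$.

\emph{Dual polynomials.} Let $k=4R^2/h^2=16\Lambda^8$. For $j\in I$, define
\[
\psi_j(t)\triangleq\Big(1-\frac{(t-p_j)^2}{4R^2}\Big)^k,\qquad
f_j(t)\triangleq\frac{t-q_j}{p_j-q_j}\prod_{l\in I\setminus\{j\}}\ \prod_{s\in\{p_l,q_l\}}\frac{\psi_j(t)-\psi_j(s)}{1-\psi_j(s)} .
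\]
On $[-R,R]$ we have $0\le\psi_j\le1$. Also $\psi_j(p_j)=1$, and $\psi_j(s)\le e^{-1}<1/2$ for every $s$ in the product. So each factor of the product equals $1$ at $p_j$ and is bounded by $1$ in absolute value on $[-R,R]$. It follows that $|f_j|\le2RK/r$ on $[-R,R]$, and that
\[
f_j(p_l)-f_j(q_l)=\ind{j=l}\qquad\text{for }j,l\in I.
\]
The degree of $f_j$ is $1+4Mk=1+512\Lambda^9\le D$. Applying Lemma~\ref{lem:cheb} to $rf_j$ gives vectors $\alpha_j\in\R^D$ with
\[
\norm{\alpha_j}\le3RK,\qquad\ip{\alpha_j}{\xi(x^{(l)})}=\ind{j=l}.
\]

\emph{Conclusion.} Let $\bar\xi_l$ be the projection of $\xi(x^{(l)})$ onto $W$. The matrix $(\ip{\alpha_j}{\bar\xi_l})_{j,l\in I}$ has order $M+1$ and rank at most $M$. Each entry differs from that of the identity matrix by at most $6RK\sqrt{K/D}\le C\Lambda^{-3}<1/(M+1)$. Such a matrix is invertible, a contradiction.
\end{proof}

Next we turn this into anti-concentration, using the Fourier method of Esseen \cite{Ess66}.

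\begin{lemma}\label{lem:anti}
$\Prob\big[\norm{\sum_{i=1}^n\xi(x_i)}\le\sqrt n/D^2\big]\le4e^{-M}$.
\end{lemma}

\begin{proof}
Let $V$ be the span of the top $M$ eigenvectors in Lemma~\ref{lem:eig}, and let $\chi(\theta)=\E e^{\mathrm i\ip\theta{\xi(x)}}$. If $\theta\in V$ and $\norm\theta\le D^{-3}$, then $|\ip\theta{\xi(x_1)-\xi(x_2)}|\le2$. Since $\cos t\le1-t^2/4$ for $|t|\le2$,
\begin{equation}\label{eq:cf}
|\chi(\theta)|^2=\E\cos\ip\theta{\xi(x_1)-\xi(x_2)}\le1-\tfrac12\operatorname{Var}\ip\theta{\xi(x)}\le\exp\Big(-\frac{\norm\theta^2}{2D^2}\Big).
\end{equation}
Let $\rho=\sqrt n/D^2$, let $Y$ be the projection of $\sum_i\xi(x_i)$ onto $V$, and let $Z$ be an independent standard Gaussian vector in $V$. The probability in question is at most
\[
\Prob[\norm Y\le\rho]\le\sqrt e\,\E e^{-\norm Y^2/(2\rho^2)}=\sqrt e\,\E e^{\mathrm i\ip ZY/\rho}\le\sqrt e\,\E|\chi(Z/\rho)|^n .
\]
As $\rho\ge D^4$, the bound \eqref{eq:cf} applies to $\theta=Z/\rho$ whenever $\norm Z\le D$. Therefore
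\[
\E|\chi(Z/\rho)|^n\le\E e^{-D^2\norm Z^2/4}+\Prob[\norm Z>D]\le(1+D^2/2)^{-M/2}+2^{M/2}e^{-D^2/4}\le2e^{-M}.\qedhere
\]
\end{proof}

To prove Lemma~\ref{lem:stable}, take an $n^{-6}$-net inside the ball of radius $B$ with at most $(1+2Bn^6)^d\le e^{7\Lambda}$ points. By Lemmas~\ref{lem:events} and~\ref{lem:anti}, with probability $1-4e^{-\Lambda}-o(1)$ all rows have norm at most $3K\Lambda$ and every net point $\beta'$ satisfies
\[
\norm{\Phi_R(X\beta')-\Phi_R(z)}\ge\sqrt n\,D^{-2}\norm{\beta'-\beta_*}.
\]
Now move from $\beta'$ to a point $\beta$ of the ball within distance $n^{-6}$. By \eqref{eq:lip}, the left side changes by at most $D^3n^{-5}$. The right side changes by at most $n^{-11/2}$. Since $D^3\le n^{1/4}$, these add up to at most $n^{-4}$. \qed

\subsection{Proof of Lemma~\ref{lem:subspace}}

This is a sample compression argument in the sense of \cite{LW86}. Let $k=\dim V$. If the bounded polytope $\{v\in V:\norm{Z-v}_\infty\le\delta\}$ is nonempty, it has a vertex $v$, at which $k$ linearly independent constraints are tight. Thus there are a set $I$ of $k$ coordinates, on which restriction from $V$ is injective, and signs $s\in\{\pm1\}^I$ such that $v_l=Z_l+s_l\delta$ for $l\in I$.

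For fixed $(I,s)$, this $v$ is a function of $(Z_l)_{l\in I}$. Given those coordinates, the other $m-k$ coordinates of $Z$ all lie within $\delta$ of those of $v$ with probability at most $q^{m-k}\le q^{m-d}$. There are at most $\binom mk2^k\le3^m$ choices of $(I,s)$. \qed

\subsection{Proof of Lemma~\ref{lem:smallball}}

For a unit vector $u$, the set $H_u=\{x:|\ip xu|\ge1/K\}$ is a union of two half-spaces. By Sauer's lemma, this family has shatter coefficient $s(n)\le(en/(d+1))^{2(d+1)}=e^{o(n)}$. The Vapnik--Chervonenkis inequality \cite[Theorem 12.5]{DGL96} states that the empirical and true probabilities of all its members differ by at most $t$, except with probability $8s(n)e^{-nt^2/32}$.

Take $t=1/(2K)$. By (A2), with probability $1-o(1)$ every $H_u$ contains at least $n/(2K)$ rows. At least $n/(4K)$ of them have indices outside $S$, and each contributes at least $K^{-2}$ to $\sum_{i\notin S}\ip{x_i}u^2$. \qed

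\subsection{Proof of Lemma~\ref{lem:cheb}}

Write $f(R\cos\theta)=\alpha_0+\sum_{k=1}^D\alpha_k\cos k\theta$. By Parseval's identity, $\alpha_0^2+\norm\alpha^2/2\le\max_{|t|\le R}f(t)^2$, which is the first claim. Apply it to $f(t)=T_k(t/R')$, which is bounded by $1$ on $[-R,R]$. The constant term cancels in $\sum_i(f(v_i)-f(v_i'))$. So each of the $D$ coordinates of $\Phi_{R'}(v)-\Phi_{R'}(v')$ is at most $\sqrt2\norm{\Phi_R(v)-\Phi_R(v')}$ in absolute value. \qed

\subsection{Proof of Lemma~\ref{lem:events}}

By (A3), each entry of $X$ and of $w/\sigma$ exceeds $3K\log n$ in absolute value with probability at most $2n^{-3}$. A union bound gives the first two inequalities, and then $\norm w\le3K\sigma\sqrt n\log n=o(1)$. Since $\E z_i^2=1$ and $\E z_i^4\le C$, Chebyshev's inequality gives $\norm z^2/n\to1$ in probability. The last two inequalities follow. \qed

\subsection{Proof of Lemma~\ref{lem:noise}}

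Let $R=\Lambda^2/2\ge1$. On $\calE_2$, all $z_i$ and $y_i$ lie in $[-R,R]$. Since $|T_k''|\le k^4$ on $[-1,1]$, Taylor's theorem gives
\[
\norm{\Phi_R(y)-\Phi_R(z)}\le\Big\lVert\sum_{i=1}^nw_i\,\phi_R'(z_i)\ind{|z_i|\le R}\Big\rVert+D^{9/2}\norm w^2 .
\]
The $w_i$ are centered, independent, and independent of $z$, and $\norm{\phi_R'}^2\le D^5$ on $[-R,R]$. So the first term has second moment at most $D^5n\sigma^2$. It is therefore at most $D^3\sqrt n\,\sigma/2$ with probability at least $1-4/D$. On $\calE_2$, we have $\norm w^2\le9K^2\sigma\log^2n$ because $n\sigma\le1$. The second term is then at most $D^5\sigma\le\sqrt n\,\sigma$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Normalize $\norm{\beta_*}_\Sigma=1$ and put $z=X\beta_*$. Here $\sigma$ is the true noise level. Translation is continuous in $L^1$, so there is $a\in(0,1/K]$ such that the laws of $w_1$ and $w_1+t$ are within total variation distance $1/4$ whenever $|t|\le a\sigma$. Let $h=a\min\{\sigma,1/n\}$, so that $n^2h=a\lambda$.

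Divide $[-2,2]$ into at most $5/h$ intervals of length at most $h$, and let $p_b$ be the probability that $z_1$ falls in the $b$th. By Chebyshev's inequality, $\sum_bp_b\ge3/4$. By (A1), $p_b\le1/n$ for large $n$. Let $N$ be the number of intervals that contain at least two of the $z_i$. By Cauchy--Schwarz,
\[
\E N\ge\sum_b\binom n2p_b^2(1-p_b)^{n-2}\ge\frac{n^2}{4e}\cdot\frac{9h}{80}\ge\frac{a\lambda}{100}.
\]

Choose one pair of indices from each such interval, as a function of $X$. Reveal $\Pi_*$ to the estimator up to the $N$ swaps within these pairs. The swaps are then independent fair bits. Each bit affects only the two responses of its pair, and the two possible laws of those responses are within total variation distance $1/2$. Both laws can thus be written as mixtures that give weight $1/2$ to a common component.

Call a pair \emph{erased} if its responses are drawn from the common component, and also reveal which pairs are erased. Pairs are erased independently with probability $1/2$. Given everything revealed, the bits of the erased pairs are still independent and fair. An estimator is correct on a pair for at most one value of its bit. Hence
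\[
\E\big[e^{-\dH(\check\Pi,\Pi_*)}\mid X\big]\le\theta^N,\qquad\theta\triangleq1-\frac{1-e^{-1}}4 .
\]

The occupancy counts of the intervals are negatively associated \cite{DR98}. In particular, the mean of a product of nonnegative nonincreasing functions of distinct counts is at most the product of the means. This gives $\E\theta^N\le e^{-(1-\theta)\E N}\le e^{-2c\lambda}$ with $c=(1-\theta)a/200$. By Markov's inequality,
\[
\Prob[\dH(\check\Pi,\Pi_*)\le c\lambda]\le e^{c\lambda}\,\E e^{-\dH(\check\Pi,\Pi_*)}\le e^{-c\lambda},
\]
as claimed. \qed

\end{document}
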